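# A Tight Worst-Case Gap of $n^{1/8}$ for Detecting Balanced Connected Sub-graphs with Unknown Baseline, unless NP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a polynomial-time test for connected sub-graph detection can be close to minimax optimal on every graph. We study the Gaussian elevated mean problem in which the baseline mean is unknown and the anomaly is an arbitrary connected set of $k$ of the $n$ nodes. Unless NP ⊆ P/poly, the answer is no. For $k=n/2$, every polynomial-time test needs, on some graphs of maximum degree 4, a signal $n^{1/8-\varepsilon}$ times stronger than the minimax threshold of the graph. This exponent is exact: for $k=n/2$ we give a polynomial-time test within a factor $O(n^{1/8}\log^{7/2}n)$ of the minimax threshold on every connected graph. On graphs of degree $O(n/k)$ the lower bound extends to a factor $n^{(3\beta-2)/8-\varepsilon}$ for $k\asymp n^\beta$ with $2/3<\beta\le1$. No average-case hardness conjecture is used.

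## 1 Introduction

Suppose a noisy value is observed at each node of a graph, and we must decide whether the mean is raised on some connected set of nodes. In disease surveillance the nodes are counties and the set is an outbreak of unknown shape. The background level is often unknown as well, and is then treated as a nuisance parameter [5, 6].

The usual scan statistic maximizes a score over all connected sub-graphs, which is NP-hard. Qian, Saligrama and Chen [1] described connectivity by a linear matrix inequality (LMI) and relaxed the scan to a semidefinite program. Later work studied its minimax optimality on lattices [2] and gave faster solvers [3]. The aim of this program is a test that is both tractable and statistically optimal on general graphs. Hardness of the scan does not rule out such a test, since an optimal test need not compute the scan.

The main contribution of this paper is to show that, with an unknown baseline and Gaussian noise, no such test exists unless NP ⊆ P/poly. For balanced clusters, $k=n/2$, we determine the worst-case loss: it is a factor $n^{1/8+o(1)}$ in signal strength. On our hard graphs an unrestricted test detects at strength $n^{-3/8+\varepsilon}$. Polynomial-time tests fail at $n^{-1/4-\varepsilon}$, so they do essentially no better than a test that ignores the graph. The matching upper bound holds on every connected graph. When the baseline is known, averaging the observations is optimal up to a constant for $k=n/2$ [7]. The whole gap at this size is therefore caused by one nuisance parameter.

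Minimax theory for anomalous clusters with a known baseline is developed in [4, 7]. Our observation model is that of Sharpnack, Rinaldo and Singh [6], who consider clusters of small cut size. Known computational gaps in related detection problems rest on the planted clique conjecture [8] or on low-degree calculations [9]. The closest precedent for our type of lower bound is due to Zhang, Wainwright and Jordan [10], who derive a gap in sparse regression from NP ⊄ P/poly by choosing a hard design matrix. Gaps in learning have also been derived from worst-case assumptions [11]. Here the hard object is the graph, and connectivity is the only constraint on the signal.

Sec.2 sets up the problem. Sec.3 states the two theorems and presents the hard graphs, the test and the priors that certify it. Sec.4 relates the results to other methods, and Sec.5 discusses their scope. The longer proofs are in the supplementary section.

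## 2 Problem Setup

Let $G=(V,E)$ be a connected graph on $n\ge4$ nodes, and let $\Lambda_k$ be the family of connected node sets of size $k$. We observe $x\sim N(\theta,I)$ and test
$$H_0:\ \theta=b\mathbf 1\qquad\text{against}\qquad H_1:\ \theta=b\mathbf 1+\mu\mathbf 1_S,\quad S\in\Lambda_k, \tag{1}$$
where $b\in\mathbb R$ is unknown under both hypotheses.

The risk of a test $\varphi$ at strength $\mu$ is its largest false alarm probability plus its largest miss probability. Its threshold $\mu(\varphi)$ is the infimum of those $\mu_0$ for which the risk is at most $1/3$ at every $\mu\ge\mu_0$. The minimax threshold of the graph is
$$\mu^*(G,k)=\inf_\varphi\mu(\varphi).$$

A test is *efficient* if it is a randomized polynomial-time algorithm with input $G$, $k$ and $x$, each $x_v$ being encoded in polynomially many bits. Our lower bound also holds for polynomial-size circuits. In the upper bound we count arithmetic operations on $x$. Recall that NP ⊆ P/poly would collapse the polynomial hierarchy [12].

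### 2.1 Removing the Baseline

Let $\bar x$ be the average observation and $\zeta$ an independent standard Gaussian. Then
$$y=x-\bar x\mathbf 1+\zeta n^{-1/2}\mathbf 1 \tag{2}$$
has law $N(0,I)$ under $H_0$ and $N(\mu(\mathbf 1_S-\frac kn\mathbf 1),I)$ under $H_1$. All our tests apply the following rule to $y$.

**Lemma 1.** *Let $y\sim N(\theta,I)$, let $\Pi$ be an orthogonal projection of rank $h\ge1$, and let $0<\alpha\le1$. Reject when $\|\Pi y\|^2>h+\sqrt{2h/\alpha}$. This test has level at most $\alpha$. It misses with probability at most $1/6$ if $\|\Pi\theta\|^2\ge100\sqrt{h/\alpha}$.*

This is Chebyshev's inequality, since $\|\Pi y\|^2$ has mean $h+\|\Pi\theta\|^2$ and variance $2h+4\|\Pi\theta\|^2$. The choice $\Pi=I$ gives the *energy test*. It ignores the graph and has threshold $O(n^{1/4}k^{-1/2})$ for $k\le n/2$.

For lower bounds we use two standard inequalities [7, 18]. If $\theta'$ is an independent copy of a random vector $\theta$, and $\theta_0,\theta_1$ are fixed, then
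$$4\,\mathrm{TV}\big(\mathbb E N(\theta,I),N(\theta_0,I)\big)^2\le\mathbb E e^{\langle\theta-\theta_0,\theta'-\theta_0\rangle}-1, \tag{3}$$
$$\mathrm{TV}\big(N(\theta_0,I),N(\theta_1,I)\big)\le\|\theta_0-\theta_1\|/2. \tag{4}$$

## 3 Characterizing the Computational Gap

**Theorem 2.** *Assume NP ⊄ P/poly. Fix $\varepsilon>0$ and an integer-valued function $p$ with $1\le p(k)\le\sqrt k$. For every efficient test $\varphi$ there are infinitely many $k$, each with a connected graph $G$ on $n=2kp(k)$ nodes and of maximum degree at most $4p(k)$, such that*
$$\mu^*(G,k)\le n^{1/2}k^{-7/8+\varepsilon}\qquad\text{and}\qquad\mu(\varphi)\ge n^{1/4}k^{-1/2-\varepsilon}.$$

**Theorem 3.** *There is a polynomial-time test $\varphi$ such that, on every connected graph with an even number $n$ of nodes and for $k=n/2$,*
$$\mu(\varphi)\le C\,n^{1/8}(\log n)^{7/2}\,\mu^*(G,n/2).$$
*The constant $C$ is absolute.*

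**Remark:** (1) The ratio in Thm.2 is $(k^3/n^2)^{1/8}k^{-2\varepsilon}$. Taking $p=1$ matches Thm.3. Taking $p(k)=\lfloor k^{1/\beta-1}\rfloor$ gives the exponent $(3\beta-2)/8$. (2) Thm.3 is unconditional.

### 3.1 Hard Graphs

The idea is to force every hard-to-detect cluster to contain many optimal Steiner trees. Each tree carries one bit that is determined by the graph but hard to compute. An unrestricted test knows these bits and adds up their contributions. To an efficient test they look like random signs.

Call a 3-CNF formula $\psi$, with variables $z_1,\dots,z_m$ and $m$ clauses, *decided* if it is satisfiable and all its satisfying assignments agree on $z_1$. Put $\sigma(\psi)=1$ if that value is true, and $\sigma(\psi)=-1$ otherwise. The next lemma combines the promise problem of [13] with a standard minimax argument [15].

**Lemma 4.** *Assume NP ⊄ P/poly. For every $C\ge1$ there are infinitely many $m$ with a distribution $\mathcal D_m$ on decided formulas such that $\mathbb E\,\sigma(\psi)f(\psi)\le m^{-C}$ for every circuit $f$ of size at most $m^C$ with values in $\{-1,0,1\}$.*

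*Proof.* Suppose not. By the minimax theorem, for all large $m$ there is a distribution on such circuits with $\mathbb E_f\,\sigma(\psi)f(\psi)>m^{-C}$ for every decided $\psi$. By Hoeffding's inequality, a sum of $\lceil m^{2C+2}\rceil$ independent samples has sign $\sigma(\psi)$ except with probability $e^{-m^2/2}$. There are at most $(2m)^{3m}$ formulas, so $\sigma$ has polynomial-size circuits.

Now fix the variables of an arbitrary formula one at a time. At each step rename the current variable $z_1$, pad the formula, and use the circuit's answer. Whenever only one value preserves satisfiability, the circuit returns it. This finds a satisfying assignment if one exists, so NP ⊆ P/poly. ∎

We next symmetrize $\psi$. Add a variable $z_0$. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by $\mathrm{NAE}(\ell_1,\ell_2,u)$ and $\mathrm{NAE}(\bar u,\ell_3,z_0)$, where $u$ is new and NAE means "not all equal". Write each NAE constraint as two clauses.

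The solutions are closed under complementation. Those with $z_0$ false restrict exactly to the solutions of $\psi$. Finally add a variable $o$ and the four clauses expressing $o=z_0\oplus z_1$. The resulting formula has $2m+2$ variables and $4m+4$ clauses. In all its solutions, $o$ is true if and only if $\sigma(\psi)=1$.

From this formula build a graph $H(\psi)$ with:

- a *root*;
- a *head* for each literal, joined to the root;
- a *terminal* for each variable, joined to the two heads of that variable;
- a triangle of three terminals for each clause, each corner joined to the head of its literal.

It has $M=32(m+1)$ edges and $14(m+1)$ terminals. Edges are labelled by their literal or clause position, so the labels do not depend on $\psi$. The two edges at the terminal of $o$ are called the *true edge* and the *false edge*, according to the values of their literals in the solutions.

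**Lemma 5.** *Let $\psi$ be decided.*

*(a) An edge set connecting the root to all terminals has at least $M/2$ edges. If it has exactly $M/2$, it contains the true edge and not the false edge.*

*(b) There is a random tree with $M/2$ edges that contains the root, all terminals and one head of each variable. It contains edge $e$ with probability $\frac12+\sigma(\psi)v_e$, where $v_e\in[-\frac12,\frac12]$ does not depend on $\psi$.*

Fix $L=m^D$ for an integer $D\ge1$, and let $T=L^2$. Given $\psi_1,\dots,\psi_T$, turn each $H(\psi_i)$ into a *gadget* as follows.

1. Replace each node by a *hub*, a path on $M+1$ nodes.
2. Replace each edge by a *heavy path* of $L$ new nodes. Distinct heavy paths attach at distinct hub nodes.
3. Attach a *wire* to a spare node of each terminal hub. A wire is a sequence of $L^2$ pairs of nodes, with all four edges between consecutive pairs. Both nodes of the first pair are joined to the spare node.
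4. Attach a *padding* path to a spare node of the root hub. It has as many nodes as the root and terminal hubs together.

Concatenate the root hubs into one path. This gives a graph $G_0$ of maximum degree 4. Let $2k$ be its number of nodes, so $k=\Theta(mL^4)$. The hard graph $G$ is obtained by replacing each node with $p$ non-adjacent copies and each edge with a complete bipartite graph.

**Remark:** Choosing one node at random from each pair of a wire gives a connected set that is very hard to detect. Missing a wire altogether is conspicuous. A hidden cluster must therefore reach most terminals, and it must do so using about half of the heavy nodes.

### 3.2 The Chain Test

The test of Thm.3 looks for long chains of local cut nodes. Along such a chain the indicator of a connected set changes value at most twice.

A *patch system* is a partition of the edges of $G$ into connected sub-graphs, called *patches*. A *joint* is a node lying in at least two patches. A *route* is a sequence of patches in which consecutive ones share a node.

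The system is *robust* if, for every patch $P$, all joints $a,a'\in P$ and every node $z\notin\{a,a'\}$, the graph $P-z$ contains a path from $a$ to $a'$. The system $\mathcal P_0$ of single edges is robust.

**Lemma 6.** *Given a robust system $\mathcal P$ with $N$ joints and a number $r\ge1$, one can compute in polynomial time a robust system $\mathcal P'$ and a list of its joints with the following properties.*

*(a) Each patch of $\mathcal P'$ is a union of patches of $\mathcal P$. Any two of these are joined, within that patch, by a route of at most $d=4r\log n+3$ patches.*

*(b) For every connected $S$, the indicator $\mathbf 1_S$ changes value at most $36N/r$ times along the list.*

*(c) If $\mathcal P'$ has a joint, then $N\ge r$.*

The proof groups patches by region growing [16] and then splits the groups at cut nodes. Let $J=\lceil\log_2\log_2n\rceil$.

**Algorithm 1: Chain Test**

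**Input:** a connected graph $G$ and observations $x$.

1. Form $y$ as in Eq.(2).
2. For each power of two $r$ with $1\le r\le2n$, do:
   - Apply Lemma 6 repeatedly to obtain $\mathcal P_0,\mathcal P_1,\dots,\mathcal P_J$. Let $N_j$ be the number of joints of $\mathcal P_j$.
   - For each $j\ge1$ with $N_j>0$, cut the list of joints into $h=\min\{N_j,\lceil144N_{j-1}/r\rceil\}$ consecutive groups whose sizes differ by at most one. Record the projection onto the span of the group indicators.
3. Record the projection $\Pi=I$ as well. Apply Lemma 1 to every recorded projection, with equal levels that sum to $1/6$.

**Output:** reject $H_0$ if any of these tests rejects.

Define
$$\Gamma=\max\Big\{\sqrt n,\ \max_{r,j:\,N_j>0}N_j\sqrt{r/N_{j-1}}\Big\}. \tag{5}$$
By Lemma 6(c), $\Gamma\le n$.

Consider any list and any $S\in\Lambda_{n/2}$. If $h=N_j$, all groups are singletons. Otherwise $\mathbf 1_S$ is non-constant on at most $h/4$ groups, each of size at most $2N_j/h$. In both cases the constant groups contain at least $N_j/2$ nodes. The projected mean of $y$ thus has squared norm at least $\mu^2N_j/8$, and the rank is at most $145N_{j-1}/r$.

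For $\Pi=I$ the squared norm is $\mu^2n/4$. There are $O(\log^2n)$ projections, so Lemma 1 gives
$$\mu(\varphi)^2=O(\log n/\Gamma). \tag{6}$$

### 3.3 Guarantees on the Minimax Threshold

It remains to show that when $\Gamma$ is small, no test can do much better. We need a random connected set that includes almost every node with probability $1/2$ and has only weak dependence.

Put $w=\lceil\sqrt n\rceil$. A *cover* of a node set $X$ consists of sets $\emptyset\ne Z\subseteq U\subseteq X$ and a family of connected subsets of $X$, called *pieces*, such that:

- each piece has at most $w+2$ nodes and meets $Z$;
- each node of $X\setminus U$ lies in exactly one piece;
- some pieces are red and some others are blue, and each colored piece is labelled by two nodes of $Z$ that it contains;
- the red labels form a spanning tree on $Z$, and so do the blue labels.

The same set may occur as two different pieces. We call $Z$ the *pins* and $U$ the *exceptional set*.

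**Lemma 7.** *If $V$ has a cover with exceptional set $U$, then*
$$\mu^*(G,n/2)^2\ge\frac1{10\,\big(|U|+\sqrt{n(w+2)}\big)}.$$

**Proposition 8.** *For every $r$ used in Algorithm 1, $V$ has a cover with $|U|\le N_J+O(r\sqrt n\log^6n)$.*

*Proof of Thm.3.* Let $B=\Gamma n^{1/4}\ge n^{3/4}$, and let $r$ be the least power of two with $r\ge\Gamma n^{-1/4}$. By Eq.(5),
$$N_j\le\Gamma\sqrt{N_{j-1}/r}\le\sqrt{BN_{j-1}}.$$
Iterating gives $N_J\le Bn^{2^{-J}}\le2B$. Also $r\sqrt n\le2B$. Prop.8 and Lemma 7 now yield
$$\mu^*(G,n/2)^2=\Omega\big(1/(\Gamma n^{1/4}\log^6n)\big).$$
Comparing with Eq.(6) completes the proof. ∎

## 4 Alternative Approaches

**Relaxations and search heuristics:** Thm.2 places no restriction on the form of the test. It covers LMI relaxations with any efficient rounding [1, 2, 3], the spectral scan [6], graph regularization, and simulated annealing [19] run for polynomially many steps. Under NP ⊄ P/poly, none of them can be calibrated in polynomial time to be near-minimax for Eq.(1) on all graphs.

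**Estimating the baseline separately:** The lower bound on $\mu(\varphi)$ uses only $b=0$ under $H_0$ and $b=-\mu k/n$ under $H_1$. It therefore persists if the baseline is known to an accuracy of order $\mu k/n$.

## 5 Discussion

(1) The exponent $1/8$ comes from two square-root losses. Reaching $T$ terminals is enforced by a test with about $T$ degrees of freedom, which costs a factor $\sqrt T$ in $\mu^2$. Not knowing the $T$ hidden bits costs another $\sqrt T$. The energy test limits the construction to $T\approx\sqrt n$. Thm.3 shows that no other construction does polynomially better.

(2) We prove a matching upper bound only for $k=n/2$. We do not know whether the exponent in Thm.2 is sharp for smaller $k$.

(3) The hard graphs are not designed to be planar, and we make no hardness claim for lattices or county maps. We have treated only Gaussian noise of known variance.

## Supplementary Section

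### A Proof of Lemma 5

(a) The component of the root contains all terminals and at least one head of each variable. It thus has at least $1+14(m+1)+2(m+1)=1+M/2$ nodes, and at least $M/2$ edges.

In the case of equality, all edges lie in this component, and it has exactly one head of each variable. Each triangle is joined to one of these heads, so they form a satisfying assignment. The terminal of $o$ is then attached by the true edge alone.

(b) Fix a solution, and with probability $1/2$ complement all variables except $o$. The result is again a solution. Take all edges at the heads of true literals. Call a corner *on* if its literal is true, and complete each triangle as follows.

- If one corner is on, take the opposite edge and a random one of the other two edges.
- If two corners are on, take a random one of the two edges at the third corner.
- If all three are on, take no edge.

This gives a tree on $1+M/2$ nodes.

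Edges at the heads of variables other than $o$ have probability $1/2$. Edges at the heads of $o$ and $\bar o$ have probabilities $(1+\sigma)/2$ and $(1-\sigma)/2$.

In an NAE clause, some fixed corner is the only one on in one outcome and the only one off in the other. The edge opposite to it has conditional probabilities $1$ and $0$. The other two have conditional probability $1/2$ in both outcomes. So all three have probability $1/2$.

In a clause of $o=z_0\oplus z_1$, the number of true literals is odd. Let $c$ be the corner of the literal of $o$. If $c$ is off, each other corner is the only one on with probability $1/2$, so the edges at $c$ have probability $3/4$. If $c$ is on, the other corners are both on or both off with equal probability, so the edges at $c$ have probability $1/4$. The third edge has probability $1/2$ in either case. All these probabilities have the stated form. ∎

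### B Proof of Theorem 2

Take $D\ge1/(2\varepsilon)$, so that $k^\varepsilon\ge m^2$. Asymptotic notation refers to $m\to\infty$.

**Step 1: the minimax threshold.** Fix any decided formulas $\psi_1,\dots,\psi_T$. For $S\in\Lambda_k$ and $v\in G_0$, let $a(v)$ be the number of copies of $v$ in $S$. The support of $a$ is connected in $G_0$. Summing $y$ over the copies of $v$ and dividing by $\sqrt p$ gives independent variables
$$N\big(\nu(a(v)-\tfrac12),1\big),\qquad\nu=\mu/\sqrt p.$$
Call a gadget *complete* if the support of $a$ meets all its wires.

Suppose more than $T/(4M)$ gadgets are incomplete. Project onto the indicators of the wires. The rank is at most $TM=L^2M$. Each missed wire contributes $\nu^2L^2/2$ to the squared norm of the projected mean, for a total of at least $\nu^2L^4/(8M)$.

Now suppose at most $T/(4M)$ gadgets are incomplete. In gadget $i$, let $ML/2+E_i$ be the sum of $a$ over all heavy paths. Let $F_i$ be its sum over the path of the true edge minus its sum over the path of the false edge.

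Consider a complete gadget. The support of $a$ also meets another gadget, so it connects every wire to the root hub. The fully occupied heavy paths therefore satisfy the hypothesis of Lemma 5(a), and $E_i\ge0$.

- If $E_i<L$, exactly $M/2$ paths are fully occupied. They include the true path and not the false one, so $F_i\ge L-E_i$.
- If $E_i\ge L$, the false path carries at most $L+E_i$, so $F_i\ge-L-E_i\ge L-3E_i$.

Thus $F_i+3E_i\ge L$ in a complete gadget. In any gadget, $F_i+3E_i\ge-3ML/2$.

Let $c$ equal 4 on true paths, 2 on false paths, 3 on the other heavy paths and 0 elsewhere. Then
$$\langle c,a-\tfrac12\mathbf 1\rangle=\sum_i(F_i+3E_i)\ge TL/2,\qquad\|c\|^2\le16TML.$$
The projection of the mean onto $c$ has squared norm at least $\nu^2L^3/(64M)$.

Apply Lemma 1 to both projections with $\alpha=1/12$. The risk is at most $1/3$ once $\nu^2L^3$ exceeds a constant times $M^{3/2}$. Hence, for large $m$,
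$$\mu^*(G,k)=O(\sqrt p\,m^{3/4}L^{-3/2})\le n^{1/2}k^{-7/8+\varepsilon}.$$

**Step 2: a planted cluster.** Set $\mu^2=\sqrt p/(m^3L^2)$. For large $m$ we have $\mu\ge n^{1/4}k^{-1/2-\varepsilon}$.

In each gadget independently, draw the tree of Lemma 5(b) and take its hubs and heavy paths. Take a uniformly random node from each pair of each wire. Because of the padding, we have taken exactly half of each gadget. Replace each chosen node by a uniformly random copy. The result is a random $S\in\Lambda_k$. Use the baseline $b=-\mu/(2p)$, and let $\theta$ be the resulting random mean vector.

The set $S$ is a union of independent parts $S_j$ in disjoint sets of coordinates. There is one part for each wire pair and one for the rest of each gadget. Every part has at most $K_0=O(mL)$ nodes.

Put $\Delta_j=\mu(\mathbf 1_{S_j}-\mathbb E\mathbf 1_{S_j})$, and let primes denote independent copies. Since $p\le\sqrt k$,
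$$|\langle\Delta_j,\Delta_j'\rangle|\le4\mu^2K_0=o(1).$$
This inner product has mean zero. Its second moment is the squared Frobenius norm of the covariance of $\Delta_j$. That covariance is dominated by $\mu^2\mathbb E\mathbf 1_{S_j}\mathbf 1_{S_j}^\top$, so the second moment is at most $\mu^4\mathbb E|S_j\cap S_j'|^2$.

The last expectation is $1/(2p)$ for a wire pair and at most $K_0^2/p$ for the other parts. Using $e^t\le1+t+t^2$ for $|t|\le1$,
$$\mathbb E e^{\langle\theta-\mathbb E\theta,\theta'-\mathbb E\theta\rangle}\le\exp\big(\mu^4(k+TK_0^2)/p\big)=1+o(1).$$
By Eq.(3), the law of $x$ is within $o(1)$ of $N(\mathbb E\theta,I)$ in total variation.

The vector $\mathbb E\theta$ vanishes on wires. On hubs and padding its squared norm is $O(\mu^2m^2T/p)=o(1)$. By Lemma 5(b), on the heavy paths it equals $\sum_i\sigma(\psi_i)u_i$. Here the vectors $u_i$ have disjoint supports, do not depend on the formulas, and satisfy $\|u_i\|^2\le\mu^2K_0/p$. By Eq.(4), the law of $x$ is within $o(1)$ of
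$$N\Big(\sum_i\sigma(\psi_i)u_i,\ I\Big), \tag{7}$$
uniformly in the formulas.

If the signs in Eq.(7) are replaced by independent uniform signs, the resulting mixture is within $o(1)$ of $N(0,I)$. This follows from Eq.(3), because
$$\prod_i\cosh\|u_i\|^2\le\exp(T\mu^4K_0^2/p^2)=1+o(1).$$

**Step 3: the signs look random.** We use a hybrid argument [14]. Draw the $\psi_i$ independently from the distribution $\mathcal D_m$ of Lemma 4, with $C$ to be chosen. Replace the true signs in Eq.(7) by uniform signs, one at a time.

At step $i$, condition on the other formulas and signs, the Gaussian noise and the coins of $\varphi$. The data vector then takes one of two values, according to the sign $s$ in position $i$. Hard-wire the encodings of both. The output of $\varphi$ becomes a function $g(\psi_i,s)$, computed by a circuit of size polynomial in $m$.

Put $f(\psi)=g(\psi,1)-g(\psi,-1)$. The replacement lowers the conditional rejection probability by $\frac12\mathbb E\,\sigma(\psi)f(\psi)$. Choose $C$ so that $m^C$ exceeds both the size of $f$ and $mT$. The total decrease over all steps is then at most $1/m$.

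On average over $G$, the test therefore rejects under the planted cluster with probability at most $o(1)$ more than under $N(0,I)$. For some $G$ its risk at $\mu$ is $1-o(1)$, so $\mu(\varphi)\ge\mu$. Step 1 applies to this $G$. ∎

### C Proof of Lemma 6

If $N=0$, there is a single patch and we take $\mathcal P'=\mathcal P$. Otherwise every patch contains a joint.

**Growing cells.** Let $A_0$ consist of one unassigned patch. Obtain $A_{i+1}$ from $A_i$ by adding all unassigned patches that meet it. Let $n_i$ count the joints of $\mathcal P$ in $A_i$. Stop at the first $i\ge1$ with $n_i\le(1+1/r)n_{i-1}$, and assign $A_i$ to a new *cell*. Since $n_i\le n$, we have $i\le1+2r\log n$, so the cell satisfies (a). Repeat until all patches are assigned.

A cell *closes* one of its joints if no patch containing that joint remains unassigned. The cell $A_i$ closes all joints of $A_{i-1}$. The number of its joints left open is therefore at most $1/r$ times the number that it closes. Each joint is closed once, and a node in $c\ge2$ cells is left open $c-1\ge c/2$ times.

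Let $\beta$ count the pairs consisting of a cell and one of its nodes that lies in another cell. We have shown that $\beta\le2N/r$. If there is only one cell, take it as $\mathcal P'$; it has no joints. Otherwise $\beta\ge2$, which gives (c).

**Splitting.** The cells form a patch system. Suppose a patch $Q$ of the current system violates robustness for joints $a,a'$ and a node $z$. For each $\mathcal P$-patch in $Q$, all its $\mathcal P$-joints other than $z$ lie in one component of $Q-z$, because $\mathcal P$ is robust.

Let $Q_1$ be the union of those $\mathcal P$-patches in $Q$ that have a $\mathcal P$-joint in the component of $a$. Let $Q_2$ be the union of the others. Then $a\in Q_1$ and $a'\in Q_2$. The two share no node except possibly $z$. Since $Q$ is connected, both contain $z$ and are connected.

Replace $Q$ by $Q_1$ and $Q_2$. Property (a) is preserved, since a route that leaves one half and returns can be shortened at $z$. After fewer than $|E|$ splits we reach a robust system $\mathcal P'$.

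**Listing the joints.** Consider the connected bipartite incidence graph between patches and joints. Initially it has $\beta$ edges. A split adds either one vertex and one edge or two vertices and two edges. So the number of edges exceeds the number of vertices by at most $\beta$ throughout.

Both halves of a split contain at least two joints. The vertices of degree one are therefore unsplit cells, and there are at most $\beta$ of them. It follows that
$$\sum_{\deg\ge3}(\deg-2)\le3\beta.$$
So at most $3\beta$ vertices have degree at least three, and their total degree is at most $9\beta$. The vertices of degree two then form at most $5\beta$ paths. If the incidence graph is a cycle, delete one patch vertex to obtain a single path.

Let $z_1,\dots,z_l$ be the joints on one such path, in order. The patches between $z_i$ and $z_j$ meet the remaining patches only at $z_i$ and $z_j$. A connected set that avoids these two nodes and contains a joint between them thus contains no joint outside them. Hence $\mathbf 1_S$ changes value at most twice along $z_1,\dots,z_l$.

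Concatenate these sequences and append the joints of degree at least three. The number of changes is at most $10\beta+8\beta\le36N/r$. ∎

### D Proof of Lemma 7

We merge the red and blue trees by swap rounding [17]. While the two trees differ, choose $e$ in the first only and $f$ in the second only, such that exchanging them leaves two spanning trees. Such a pair exists by the symmetric exchange property of spanning trees. Toss a fair coin, and either replace $e$ by $f$ in the first tree or replace $f$ by $e$ in the second. One of $e,f$ is now in both trees and the other is in neither, so neither is used again.

Select the pieces of the final tree, and select each uncolored piece independently with probability $1/2$. Let $\epsilon_P=1$ if piece $P$ is selected, and $\epsilon_P=-1$ otherwise. For real numbers $a_P$, each exchange contributes a conditional factor $\cosh(a_e-a_f)\le e^{a_e^2+a_f^2}$. Therefore
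$$\mathbb E\exp\Big(\sum_Pa_P\epsilon_P\Big)\le\exp\Big(\sum_Pa_P^2\Big). \tag{8}$$

Let $S_0$ be the union of the pins and the selected pieces. It is connected. Put
$$\tilde s=\tfrac12\sum_P\epsilon_P\mathbf 1_{P\setminus U},\qquad W=\sum_P|P\setminus U|^2\le n(w+2).$$
The vector $\tilde s$ agrees with $\mathbf 1_{S_0}-\frac12\mathbf 1$ outside $U$ and vanishes on $U$. By Eq.(8),
$$\mathbb E e^{\mu^2\langle\tilde s,\tilde s'\rangle}\le e^{\mu^4W/16},\qquad\mathbb E\big||S_0|-n/2\big|\le\sqrt W+|U|/2.$$

Turn $S_0$ into a set $S\in\Lambda_{n/2}$ by adding neighbors, or by deleting leaves of a spanning tree, one at a time. Then $s=\mathbf 1_S-\frac12\mathbf 1$ satisfies $\mathbb E\|s-\tilde s\|^2\le2(\sqrt W+|U|)$.

Take $b=-\mu/2$, so that the mean under $H_1$ is $\mu s$. If $\mu^2(\sqrt W+|U|)\le1/10$, Eq.(3) and Eq.(4) bound the total variation distance of this mixture from $N(0,I)$ by
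$$\tfrac12\sqrt{e^{1/1600}-1}+\tfrac12\sqrt{1/5}<\tfrac14.$$
Every test then has risk greater than $1/3$. ∎

### E Proof of Proposition 8

Say that $A\subseteq X$ *anchors* $X$ if $X\setminus A$ can be partitioned into connected *parts* of at most $w$ nodes, each with a neighbor in $A$. Any larger subset of $X$ then anchors $X$ too: delete its nodes and split each part into components.

We work down the hierarchy $\mathcal P_J,\dots,\mathcal P_0$. A *task* of level $j$ consists of:

- a family of patches of $\mathcal P_j$ with connected union $K$;
- a node set $X\supseteq K$ that is anchored by $K$;
- a nonempty set $Z_0\subseteq K$.

The goal is a cover of $X$ whose pins include $Z_0$. For $j<J$, the family consists of all $\mathcal P_j$-patches inside $q$ patches of $\mathcal P_{j+1}$, called *parents*. The initial task has level $J$, all of $\mathcal P_J$, $X=V$ and a single node as $Z_0$. We regard $G$ as its only parent. The *size* of a task is
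$$t=|Z_0|+q+|X|/w.$$

**Step 1: targets.** Start with a node of $Z_0$. Take a spanning tree of the intersection graph of the parents, rooted at a parent containing that node. For each tree edge, in order of depth, add a node common to its two parents. Then add the rest of $Z_0$.

Next extend a spanning tree of $K$ to a spanning tree of $X$, attaching each part by one edge. Root it in $Z_0$. While some subtree has more than $w$ nodes, add the root of a deepest such subtree as a target and delete that subtree. These roots lie in $K$, and there are at most $|X|/w$ of them.

We now have at most $t$ targets, and they anchor $X$. Each target after the first shares a parent with an earlier one.

**Step 2: routes.** We maintain a family of *used* patches, some of which are *marked*. Begin by using and marking a patch that contains the first target. Process the other targets $z$ in order.

If $z$ lies in a used patch, mark one such patch. Otherwise take a shortest route $P_1,\dots,P_l$ in the task's family such that $z\in P_1$ and $P_l$ meets a used patch. Mark $P_1$, $P_l$ and one previously used patch that meets $P_l$. Declare the whole route used.

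Call $P_2,\dots,P_{l-1}$ the *interior* of the route. By minimality, non-consecutive patches of a route are node-disjoint. Its interior is also node-disjoint from all previously used patches. If $j<J$, Lemma 6(a) gives $l\le d$.

**Step 3: limiting the mass.** The used patches contain the targets, so their union anchors $X$. Fix a corresponding partition, and attach each part to one neighbor in that union. The *territory* of a set of used patches consists of its nodes and the parts attached to them.

Walk along the interior of each route, collecting consecutive patches into a stretch. As soon as the territory of the stretch exceeds $w$ nodes, mark its last patch and start a new stretch. A node lies in the territories of at most two stretches. This step thus adds at most $2|X|/w$ marks, and there are at most $5t$ marks in all.

A *run* is a maximal sequence of consecutive unmarked interior patches. The territories of the runs are connected and pairwise disjoint. Each has at most $w$ nodes and meets a marked patch.

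Let $K'$ be the union of the marked patches. Partition $X\setminus K'$ into the components of the run territories after deleting $K'$, together with the remaining attached parts. Call this partition $\mathcal R$. It shows that $K'$ anchors $X$.

**Step 4: two paths along each route.** For a route with $l\ge3$, choose $v_i\in P_i\cap P_{i+1}$ for $1\le i<l$. These nodes are distinct joints. By robustness, no node other than the $v_i$ separates $v_1$ from $v_{l-1}$ in the interior of the route.

Give the $v_i$ capacity two and all other nodes capacity one. By the integral max-flow min-cut theorem, the interior contains two paths from $v_1$ to $v_{l-1}$ whose common nodes are all among the $v_i$. Color one red and the other blue, and declare the $v_i$ exceptional.

Since non-consecutive patches are disjoint, each of these paths meets every patch of its route. By induction over the routes, $K'$ together with the red paths is connected. The same holds for blue.

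**Step 5: pieces and new tasks.** Let $K_1,\dots,K_\kappa$ be the components of $K'$. Cut the colored paths into segments at their nodes in $K'$. Keep $\kappa-1$ red segments that form a spanning tree on these components, and likewise $\kappa-1$ blue segments. Let $Z_1$ consist of $Z_0$ and the ends of the kept segments. Then $Z_1\subseteq K'$, and $Z_1$ meets every component.

The inner nodes of a segment lie in a single part of $\mathcal R$. In each part that contains inner nodes of kept segments, assign every other node to one of those segments, along a spanning forest rooted at these inner nodes.

Each kept segment, with the nodes assigned to it, becomes a piece of its color, labelled by its two ends. It is connected and has at most $w+2$ nodes. These pieces overlap only in $Z_1$ and at the nodes $v_i$.

Assign every other part of $\mathcal R$ to an adjacent component $K_c$. Let $X_c$ be $K_c$ together with its assigned parts. The sets $X_c$ are disjoint, and $K_c$ anchors $X_c$. Covers of the $X_c$ whose pins include $Z_1\cap K_c$ combine with the new pieces to give the required cover of $X$. Indeed, in each color the kept segments join the spanning trees of the $X_c$ into one spanning tree.

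If $j\ge1$, obtain these covers from tasks of level $j-1$, whose parents are the marked patches in $K_c$. If $j=0$, the marked patches are single edges. Make all nodes of $K_c$ pins, and use each edge of a spanning tree of $K_c$ once as a red piece and once as a blue piece. Each part of $X_c\setminus K_c$, together with one neighbor in $K_c$, becomes an uncolored piece.

**Counting.** The new tasks have total size at most
$$|Z_0|+4\cdot5t+5t+|X|/w\le26t.$$
Hence the tasks of level $j$ have total size at most $26^{J-j}(2+n/w)$.

The nodes $v_i$ at level $J$ are joints of $\mathcal P_J$, so there are at most $N_J$ of them. A task of lower level and size $t$ contributes at most $dt$ such nodes. All pins lie on marked edges of level 0, and a task of that level has at most $10t$ pins. Therefore
$$|U|\le N_J+O\big(d\cdot26^J\sqrt n\big).$$
Finally $d=O(r\log n)$ and $26^J=O(\log^5n)$, which gives the stated bound. ∎
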